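# Distribution-free noise reduction for high-dimension, low-sample-size data, with minimax rates in discriminant analysis and prediction

Claude

*Autonomous unpublished manuscript*

**Abstract**

The noise-reduction methodology of Yata and Aoshima removes a scalar from the dual covariance matrix, and its main theorems assume independent principal component scores. We show that noise reduction by a diagonal matrix works for i.i.d. observations from any distribution with finite second moments. We use it to determine two minimax rates of expected excess risk, up to absolute constants, over all distributions whose second-moment eigenvalues are bounded by a given sequence $(\lambda_j)$.

The first is for discriminant analysis against the best linear rule with margin $\gamma$. If $\nu_j=\lambda_j/\gamma^2$ and $\nu_2\ge2$, the sample size that is necessary and sufficient for an excess error of order $\varepsilon$ has order $\varepsilon^{-2}\sum_j\min(1,\nu_j,\nu_j^2/\varepsilon)$. This can be smaller, by a power of the dimension, than the margin-adapted dimension that governs margin-error minimization. The second is for linear prediction under the absolute loss. There the upper bound extends to all Lipschitz losses and to norm-bounded neural networks. In both problems we also determine the value of unlabeled observations.

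*Key words:* Discriminant analysis; Geometric representation; HDLSS; Margin; Minimax rate; Noise reduction; Principal component scores; Semi-supervised learning.

## 1. Introduction

Principal component (PC) directions are hard to estimate from high-dimension, low-sample-size (HDLSS) data. Hall et al. [8] described the rigid geometry of such data, and Jung and Marron [10] derived its consequences for PCA. Yata and Aoshima [21] studied the model

$$\lambda_j=a_jd^{\alpha_j}\ \ (j\le m),\qquad \lambda_j=c_j\ \ (j>m), \tag{1}$$

with independent PC scores and bounded fourth moments. For a spike of size $d^\alpha$, the sample PC direction needs $n\gg d^{1-\alpha}$ observations. They found that, after noise reduction, the eigenvalue and the in-sample scores need only $n\to\infty$ and $n\gg d^{1-2\alpha}$. They then used the method in discriminant analysis, and supported this application by simulations. The question behind their work is how many observations are really needed to classify or predict from HDLSS data, when the PC directions are out of reach and the distribution is unknown.

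The available answers are of two kinds. Those that hold for general distributions involve sums of eigenvalues. The Rademacher bound of Bartlett and Mendelson [3] has order $(\operatorname{tr}\Sigma/n)^{1/2}$. Sabato et al. [15] refined it for classification with margin $\gamma$, using the *margin-adapted dimension*

$$k_\gamma=\min\Big\{k:\sum_{j>k}\lambda_j\le\gamma^2k\Big\}.$$

They proved that $k_\gamma/\varepsilon^2$ observations suffice for excess error $\varepsilon$, up to logarithms. They also proved a lower bound of order $k_\gamma$ for margin-error minimization with independent sub-Gaussian features. Under (1) with $\gamma^2=d^\alpha$ and $\alpha<1$, this is the size $d^{1-\alpha}$ again. The bounds of Hucker and Wahl [9] for PC regression with sub-Gaussian data also involve the tail trace.

Answers of the second kind involve sums of *squared* eigenvalues, but they rely on a model. Aoshima and Yata [2] and Cao et al. [5] treated classes separated by their means. Tsigler and Bartlett [18] obtained such bounds for negatively regularized ridge regression with independent sub-Gaussian components, and Zhao [22] studied the removal of a nearly scalar noise floor in PC regression. For PCA itself, Yata and Aoshima [20] allowed dependent scores under fourth moments, and Nakayama [14] gave high-probability results for sub-Gaussian data.

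We show that squared eigenvalues govern classification and prediction with no model for the features or the responses, and we prove matching lower bounds that hold for all procedures. To our knowledge, these minimax rates were not known.

Throughout, $(x_i,y_i)$, $i=1,\dots,N$, are i.i.d. copies of $(x,y)$ with $x\in\mathbb R^d$. *The only assumption on $x$ is $0<E\|x\|^2<\infty$.* The matrix $\Sigma=E(xx^T)$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, and we put $\lambda_j=0$ for $j>d$. We observe $x_1,\dots,x_N$ and $y_1,\dots,y_n$, where $1\le n<N$, and we predict $y_N$. The usual supervised problem is the case $N=n+1$.

In minimax statements, $\lambda=(\lambda_j)$ is a given nonincreasing sequence, and $\mathcal P(\lambda)$ is the class of all laws of $(x,y)$ whose $j$-th eigenvalue is at most $\lambda_j$ for every $j$. The letters $c$ and $C$ denote positive absolute constants.

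Section 2 gives a geometric representation that holds for every distribution. Section 3 turns it into a noise-reduction method and relates the output to the true PC scores. Sections 4 and 5 contain the main results, on discriminant analysis and on prediction. Section 6 applies them to (1). All proofs are in the Appendix.

## 2. A geometric representation for every distribution

Let $G=(x_i^Tx_j)$ be the $N\times N$ Gram matrix. For a square matrix $M$, let $M^\circ=M-\operatorname{diag}(M)$. Fix $k\ge0$, let $H_k$ contain the first $\min(k,d)$ eigenvectors of $\Sigma$, and write

$$x_i=H_ks_i+\eta_i,\qquad s_i=H_k^Tx_i,\qquad K_*=(s_i^Ts_j).$$

Thus $s_i$ is the vector of true PC scores, and $G-K_*$ is the Gram matrix of the noise vectors $\eta_i$.

**Theorem 1.** *Let $t>0$ and $t\ge\lambda_{k+1}$. There is a random diagonal matrix $\Xi\succeq0$ with*

$$E(\Xi_{ii})\le\frac{1}{Nt^2}\sum_{j>k}\lambda_j^2\qquad(i=1,\dots,N)$$

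*such that $D_*=4Nt(I+\Xi)$ satisfies, with probability one,*

$$-D_*\preceq(G-K_*)^\circ\preceq D_*. \tag{2}$$

**Remark 1.** Take $k=0$, $t^2=\operatorname{tr}\Sigma^2$ and $N$ fixed. If $\operatorname{tr}\Sigma^2/(\operatorname{tr}\Sigma)^2\to0$, then (2) shows that $G/\operatorname{tr}\Sigma$ is asymptotically diagonal. This is the property shared by the two representations in [21], the sphere and the axes. Theorem 1 quantifies it for every $N$.

**Remark 2.** The bound must be allowed to vary with $i$. Let $d=N$, and let $x$ be uniform on the vectors $\sqrt N e_j$. Then $\Sigma=I$, and we may take $E(D_{*ii})\le8N$. However, repeated observations make $\|G^\circ\|$ of order $N\log N/\log\log N$.

Deleting the diagonal of a Gram matrix is a familiar device; see Abbe et al. [1]. Reweighting a few rows and columns to restore concentration is used for sparse graphs by Le et al. [11]. Our proof uses a matrix form of the barrier method of Batson et al. [4] and Srivastava and Vershynin [17].

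## 3. Diagonal noise reduction and PC scores

Call a pair $(K,D)$ *admissible* if $K\succeq0$, $D\succeq0$ is diagonal, and

$$-D\preceq(G-K)^\circ\preceq D.$$

Admissibility can be checked from the data, and the unknown pair $(K_*,D_*)$ is admissible by Theorem 1.

**[Diagonal noise reduction]** Choose an admissible pair $(\hat K,\hat D)$ of small cost. Replace $x_i$ by $\hat x_i$, the $i$-th column of $\hat K^{1/2}$.

The cost is specified in Sections 4 and 5. No response is used in this step. We put the $N$ observations in a uniformly random order before any calculation, so that ties are broken without regard to which observation is the new one.

Every admissible pair retains the true PC scores in the following sense.

**Theorem 2.** *Let $(\hat K,\hat D)$ be admissible, and let $k$ and $D_*$ be as in Theorem 1. In each of the two cases below, there are a matrix $T$ with $\|T\|\le1$ and vectors $r_i$ with $\sum_ir_ir_i^T\preceq I$ such that*

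$$s_i=T\hat x_i+F_{ii}^{1/2}r_i. \tag{3}$$

**(i)** *$F=D_*+\hat D+\operatorname{diag}(K_*)$, and (3) holds for all $i$.*

**(ii)** *$F=2(D_*+\hat D)$, and (3) holds for all but at most $k$ indices $i$.*

No eigenvalue gap is needed. Since $T$ is a contraction, a norm constraint on a linear function of $s_i$ carries over to the corresponding function of $\hat x_i$. The PC directions are never estimated.

## 4. Discriminant analysis

Let $y\in\{-1,1\}$ and $\gamma>0$. The benchmark is the smallest margin error of a linear rule,

$$e_\gamma=\inf_{\|\beta\|\le1}P(y\beta^Tx<\gamma).$$

The classes need not be separable. Put $\nu_j=\lambda_j/\gamma^2$ and, for $0<\varepsilon\le1$,

$$k_1(\varepsilon)=\sum_{j:\,\nu_j>\varepsilon}\min(1,\nu_j),\qquad k_2(\varepsilon)=\sum_j\min(1,\nu_j/\varepsilon)^2 .$$

To define the rule, divide the observations by $\gamma$. Write $\mu_j(K)$ for the eigenvalues of $K$, and set

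$$\Delta(K)=\Big\{\frac1n\sum_j\min\Big(1,\frac{\mu_j(K)}N\Big)\Big\}^{1/2},\qquad \kappa(D)=\inf_{s\ge0}\Big\{s+\frac{\#\{i:D_{ii}>Ns\}}N\Big\}.$$

Choose an admissible pair whose cost $\Delta(\hat K)+\kappa(\hat D)$ is at most twice the infimum. If the infimum is zero, then $G^\circ=0$ and the pair $(0,0)$ attains it. The choice can be made measurably, because the problem is semialgebraic.

Write $\hat x_i=a_i+b_i$, where $a_i$ is the projection onto the eigenvectors of $\hat K/N$ with eigenvalues greater than 1. Let $[\,\cdot\,]$ denote clipping to the interval between $\pm1/\Delta(\hat K)$, and put

$$f_w(i)=w^Ta_i+[w^Tb_i],\qquad \varphi(s)=\min\{1,(1-2s)_+\},\qquad n_0=\lceil n/2\rceil .$$

Let $\hat w$ minimize $\sum_{i\le n_0}\varphi(y_if_w(i))$ over $\|w\|\le1$. We classify $x_N$ by $\hat y=\operatorname{sign}f_{\hat w}(N)$. Apart from the data, the rule uses only $\gamma$.

**Theorem 3.** *For every distribution of $(x,y)$ and every $\varepsilon\in(0,1]$,*

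$$P(\hat y\ne y_N)-e_\gamma\le C\Big\{\varepsilon+\Big(\frac{k_1(\varepsilon)}n\Big)^{1/2}+\frac{k_2(\varepsilon)}N\Big\}.$$

Let $R_\gamma=\inf_{\tilde y}\sup_{\mathcal P(\lambda)}\{P(\tilde y\ne y_N)-e_\gamma\}$. The infimum is over all rules, which may be randomized and may use $\lambda$.

**Theorem 4.** *Assume that $\lambda_2\ge2\gamma^2$, and let $\varepsilon\in(0,1]$. If*

$$n\ge\frac{k_1(\varepsilon)}{\varepsilon^2}\quad\text{and}\quad N\ge\frac{k_2(\varepsilon)}{\varepsilon}, \tag{4}$$

*then $R_\gamma\le C\varepsilon$. If either inequality fails, then $R_\gamma\ge c\varepsilon$.*

**Corollary 1.** *Assume that $\lambda_2\ge2\gamma^2$ and $N=n+1$. For $\varepsilon\in(0,1]$, put*

$$n(\varepsilon)=\frac1{\varepsilon^2}\sum_j\min\Big(1,\ \nu_j,\ \frac{\nu_j^2}{\varepsilon}\Big). \tag{5}$$

*Then $R_\gamma\le C\varepsilon$ when $n\ge n(\varepsilon)$, and $R_\gamma\ge c\varepsilon$ when $n<n(\varepsilon)/3$.*

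**Remark 3.** Here $k_\gamma$ has the order of $\sum_j\min(1,\nu_j)$. So deleting the third entry of the minimum in (5) gives the sample size of Sabato et al. [15], without logarithms but for the expected error. The third entry is the gain from noise reduction. By (4), the eigenvalues below $\varepsilon\gamma^2$ enter only through $N$, so unlabeled observations can pay for them.

**Remark 4.** The condition $\lambda_2\ge2\gamma^2$ is used only in the lower bound. Some condition of this kind is needed: if $\lambda_1<\gamma^2/2$, then $e_\gamma>1/2$, and a coin toss beats the benchmark. The lower bound concerns the class $\mathcal P(\lambda)$, and particular distributions in it may be easier. We do not claim that the rule of this section can be computed in polynomial time.

## 5. Prediction under Lipschitz losses

Let $\ell(\cdot,y)$ be 1-Lipschitz, with $E|\ell(0,y)|<\infty$. Let $\mathcal G$ be a family of 1-Lipschitz functions $g:\mathbb R^q\to\mathbb R$ with $g(0)=0$, closed under pointwise limits. We compete with the class

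$$\mathcal F=\{x\mapsto g(Wx):\ g\in\mathcal G,\ \|W\|_F\le B\}.$$

Assume that, for some $\Gamma\ge1$ and all finite sequences of vectors $v_l$ of any dimension,

$$E\sup_{g\in\mathcal G,\,\|W\|_F\le B}\sum_l\sigma_lg(Wv_l)\le\Gamma B\Big(\sum_l\|v_l\|^2\Big)^{1/2}, \tag{6}$$

where the $\sigma_l$ are independent random signs. Linear functions satisfy (6) with $\Gamma=1$. ReLU networks of depth $L$ without bias terms, whose layers after the first have Frobenius norm at most 1, satisfy it with $\Gamma=1+(2L\log2)^{1/2}$ [7, Theorem 1]. The classical consequence of (6) is an excess risk of order $\Gamma B(\operatorname{tr}\Sigma/n)^{1/2}$.

Choose the admissible pair that minimizes

$$J(K,D)=\frac{\operatorname{tr}K}{nN}+\frac{\operatorname{tr}D}{N^2}.$$

This is a semidefinite program with no tuning parameter, related to minimum trace factor analysis [16]. Next, minimize $\sum_{i\le n_0}\ell(g(W\hat x_i),y_i)$ over $g\in\mathcal G$ and $\|W\|_F\le B$, and predict by $\hat y=\hat g(\hat W\hat x_N)$. For linear functions and a convex loss, both steps are convex programs. Put

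$$\rho=\frac1n\sum_{j\le n}\lambda_j+\Big(\frac1N\sum_{j>n}\lambda_j^2\Big)^{1/2}.$$

**Theorem 5.** *Under (6), for every distribution of $(x,y)$,*

$$E\,\ell(\hat y,y_N)-\inf_{f\in\mathcal F}E\,\ell(f(x),y)\le23\,\Gamma B\rho^{1/2}.$$

We always have $\rho\le2\operatorname{tr}\Sigma/n$, and $\rho$ can be much smaller. Let $R_{\mathcal F}$ be the minimax excess risk over $\mathcal P(\lambda)$ under the absolute loss, for integrable $y$.

**Theorem 6.** *Assume (6). Assume also that $\mathcal F$ contains $\beta^Tx$ for all $\|\beta\|\le B$, or contains $(\beta^Tx)_+$ for all $\|\beta\|\le B$. Then*

$$cB\min(\lambda_1,\rho)^{1/2}\le R_{\mathcal F}\le23\,\Gamma B\min(\lambda_1,\rho)^{1/2}.$$

This determines the rate for linear functions, and for the above networks of any fixed depth. In general, the rate cannot be reached by estimating $\beta$ inside its ball.

**Theorem 7.** *Let $0<t\le\lambda_1$ and $\sum_{j\ge2}\min(1,\lambda_j/t)\ge144N$. Let $\tilde\beta$ be any estimator based on the first $N-1$ observations, with $\|\tilde\beta\|\le B$. There is a law in $\mathcal P(\lambda)$ with $y=\beta^Tx$ and $\|\beta\|=B$ for which $E|\tilde\beta^Tx_N-y_N|\ge Bt^{1/2}/2$.*

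This parallels a feature of [21], where the vector used to predict PC scores is not normalized to unit length.

## 6. Application to the spiked model

**Corollary 2.** *Let $\lambda$ be given by (1), with $m\ge1$, $a_j>0$ and $\alpha_j>0$ fixed, and with the $c_j$ bounded away from $0$ and $\infty$. Let $N\le d/2$ and let $d$ be large. The following hold, with constants that do not depend on $n$, $N$ or $d$.*

**(i)** *If $m\ge2$ and $\gamma^2=d^\alpha$ with $0<\alpha<\alpha_2$, then*

$$R_\gamma\asymp\min\Big\{1,\ n^{-1/2}+\Big(\frac{d^{1-2\alpha}}N\Big)^{1/3}\Big\}.$$

**(ii)** *For linear functions with $B^2=1/\lambda_1$,*

$$R_{\mathcal F}\asymp\min\Big\{1,\ n^{-1/2}+\Big(\frac{d^{1-2\alpha_1}}N\Big)^{1/4}\Big\}.$$

In (i), the excess error can be made to vanish uniformly if and only if $n\to\infty$ and $d^{1-2\alpha}/N\to0$. Without unlabeled data, these are the conditions that Yata and Aoshima [21, Theorem 3] found sufficient for estimating an eigenvalue under independence. They are therefore the exact conditions for discriminant analysis, with neither independence nor fourth moments.

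For $1/2\le\alpha<1$, any $n\to\infty$ suffices, although $k_\gamma$ has order $d^{1-\alpha}$. In (ii), Theorem 7 shows that every estimator inside the ball has worst-case risk at least $1/2$ once $d^{1-\alpha_1}/N$ is large.

## A. Appendix

We use symmetrization, the contraction principle and the Sudakov–Fernique inequality in their standard forms [12].

**Lemma 1.** *Let $v_1,\dots,v_M$ be i.i.d. vectors with $E(v_jv_j^T)=\Psi$. Let $s>0$ and $s\ge2M\|\Psi\|$. There are random variables $\xi_j\ge0$ such that $E\xi_j\le2\operatorname{tr}\Psi/s$ and*

$$\sum_j\frac{v_jv_j^T}{s(1+\xi_j)}\preceq I.$$

*Proof.* Put $A_0=I-M\Psi/s\succeq I/2$, and define recursively

$$B_j=A_{j-1}+\frac\Psi s,\qquad \xi_j=\frac{v_j^TB_j^{-1}v_j}s,\qquad A_j=B_j-\frac{v_jv_j^T}{s(1+\xi_j)}.$$

The Sherman–Morrison formula gives $A_j^{-1}=B_j^{-1}+B_j^{-1}v_jv_j^TB_j^{-1}/s$. Hence $A_j\succ0$ by induction. Since $I+H\preceq(I-H)^{-1}$ for $0\preceq H\prec I$,

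$$E(A_j^{-1}\mid v_1,\dots,v_{j-1})=B_j^{-1}+B_j^{-1}\Psi B_j^{-1}/s\preceq(B_j-\Psi/s)^{-1}=A_{j-1}^{-1}.$$

It follows that $EB_j^{-1}\preceq EA_{j-1}^{-1}\preceq2I$. As $v_j$ is independent of $B_j$, we get $E\xi_j\le2\operatorname{tr}\Psi/s$. The sum in the lemma equals $I-A_M$. □

**Proof of Theorem 1.** Let $\Omega=E(\eta_i\eta_i^T)$, so that $\|\Omega\|\le t$, and put $\delta=\operatorname{tr}\Omega^2/(Nt^2)$. Fix $S\subset\{1,\dots,N\}$. Apply Lemma 1 to the vectors $\Omega^{1/2}\eta_j$, $j\in S$, with $s=2Nt^2$. We obtain $\xi_j$ with $E\xi_j\le\delta$ and

$$\sum_{j\in S}\frac{\Omega^{1/2}\eta_j\eta_j^T\Omega^{1/2}}{2Nt^2(1+\xi_j)}\preceq I. \tag{7}$$

Given $(\eta_j)_{j\in S}$, the vectors

$$v_i=\Big(\frac{\eta_i^T\eta_j}{\{2Nt^2(1+\xi_j)\}^{1/2}}\Big)_{j\in S},\qquad i\notin S,$$

are i.i.d. Their second-moment matrix has the same nonzero eigenvalues as the left side of (7). Its norm is thus at most 1, and its trace has expectation at most $N\delta/2$.

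Apply Lemma 1 conditionally, with $s=2N$. This gives $\xi_i$, $i\notin S$, with $E\xi_i\le\delta$, such that the matrix with entries

$$\frac{\eta_i^T\eta_j}{\{(1+\xi_i)(1+\xi_j)\}^{1/2}}\qquad(i\notin S,\ j\in S)$$

has norm at most $2Nt$. Therefore, for all $u\in\mathbb R^N$,

$$\Big|\sum_{i\notin S,\,j\in S}u_iu_j\eta_i^T\eta_j\Big|\le Nt\sum_{i=1}^N(1+\xi_i)u_i^2.$$

Average this over all $2^N$ sets $S$, and let $\Xi_{ii}$ be the average of $\xi_i$. Each ordered pair $i\ne j$ occurs for a quarter of the sets, so (2) follows. □

**Proof of Theorem 2.** Put $D=D_*+\hat D$. Since both pairs are admissible,

$$\operatorname{diag}(K_*-\hat K)-D\preceq K_*-\hat K\preceq\operatorname{diag}(K_*-\hat K)+D. \tag{8}$$

In case (i), this gives $K_*\preceq\hat K+F$.

In case (ii), let $I_0=\{i:(K_*-\hat K)_{ii}>D_{ii}\}$. By the left inequality in (8), the principal submatrix of $K_*-\hat K$ on $I_0$ is positive definite. So is that of $K_*$, and hence $|I_0|\le\operatorname{rank}K_*\le k$. On the complement of $I_0$, the right inequality gives $K_*\preceq\hat K+F$.

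In either case, let $S$ and $V$ have columns $s_i$ and $(\hat x_i^T,F_{ii}^{1/2}e_i^T)^T$, for the retained indices $i$. Then $S^TS\preceq V^TV$, so the map $Vu\mapsto Su$ is a well-defined contraction. Extend it by zero on the orthogonal complement of its domain, write its matrix as $[T,U]$, and take $r_i=Ue_i$. □

The next lemma is a standard transductive bound; compare [6].

**Lemma 2.** *Let $\Phi\subset\mathbb R^N$ be compact. Let $I$ be a uniformly random set of $n_0\le N/2$ indices, and let $\hat\phi=\hat\phi(I)$ minimize $\sum_{i\in I}\phi_i$ over $\Phi$. Let $i_0$ be uniform on $I^c$. Then*

$$E\hat\phi_{i_0}\le\min_\Phi\frac1N\sum_i\phi_i+\frac4{n_0}E\max_\Phi\sum_{l\le n_0}\sigma_l\phi_{j_l},$$

*where the $j_l$ are i.i.d. uniform indices.*

*Proof.* Write $\bar\phi$, $\bar\phi_I$ and $\bar\phi_{I^c}$ for the averages over all indices, over $I$ and over $I^c$. We have $\bar\phi_{I^c}-\bar\phi_I=N(N-n_0)^{-1}(\bar\phi-\bar\phi_I)$. Hence

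$$E\hat\phi_{i_0}\le\min_\Phi\bar\phi+2E\max_\Phi(\bar\phi-\bar\phi_I).$$

Generate $I$ by drawing $j_1,j_2,\dots$ until $n_0$ distinct values appear. By symmetry, $E(n_0^{-1}\sum_{l\le n_0}\phi_{j_l}\mid I)=\bar\phi_I$. Jensen's inequality and symmetrization complete the proof. □

Note that $\lceil n/2\rceil\le N/2$. Condition on the randomly ordered list of all $N$ pairs $(x_i,y_i)$. This fixes the vectors $\hat x_i$ in that order, while the positions of the first $n_0$ observations and of the last one are distributed as $I$ and $i_0$. So Lemma 2 applies to both of our rules.

For $Y\subset\mathbb R^p$, let $\mathsf w(Y)=E\sup_{u\in Y}\zeta^Tu$, where $\zeta$ is standard normal. We need Maurer's chain rule [13]: if $0\in Y$ and $\mathcal H$ is a class of $L$-Lipschitz maps from $Y$ to $\mathbb R^p$, then

$$\mathsf w(\mathcal H(Y))\le C\{L\,\mathsf w(Y)+\operatorname{diam}(Y)\,Q\}+\mathsf w(\mathcal H(0)), \tag{9}$$

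where

$$Q=\sup_{u\ne u'}E\sup_{h\in\mathcal H}\frac{\zeta^T\{h(u)-h(u')\}}{\|u-u'\|}.$$

It is stated there for finite $Y$ and $\mathcal H$, and it extends to our compact classes by approximation.

**Lemma 3.** *Fix $\hat K$ and the labels, and write $\Delta=\Delta(\hat K)$. Then*

$$E\max_{\|w\|\le1}\sum_{l\le n_0}\sigma_l\,\varphi(y_{j_l}f_w(j_l))\le Cn_0\Delta.$$

*Proof.* We may assume $\Delta>0$. Clipping is an odd function, so we may absorb $y_i$ into $a_i$ and $b_i$. Let $r$ be the dimension of the span of the $a_i$. Since $\sum_i\hat x_i\hat x_i^T=\hat K$,

$$r+\frac1N\sum_i\|b_i\|^2=n\Delta^2,\qquad \frac1N\sum_ib_ib_i^T\preceq I. \tag{10}$$

Condition on the $j_l$. We apply (9), with $L=2$, to

$$Y=\{([w^Tb_{j_l}])_l:\|w\|\le1\},\qquad \mathcal H=\{u\mapsto(\varphi(w^Ta_{j_l}+u_l))_l:\|w\|\le1\}.$$

For fixed thresholds $t_l$, the sets $\{l:w^Ta_{j_l}>t_l\}$ form a class of VC dimension at most $r$. Dudley's entropy integral and the uniform covering bound for VC classes [19, Section 2.6] give, for every vector $v$,

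$$E\sup_w\sum_l\zeta_lv_l\,1\{w^Ta_{j_l}>t_l\}\le Cr^{1/2}\|v\|. \tag{11}$$

We have $\varphi(s)=1-2\int_0^{1/2}1\{s>t\}\,dt$, so (11) yields $\mathsf w(\mathcal H(0))\le C(rn_0)^{1/2}$. Also,

$$\varphi(s+u_l)-\varphi(s+u_l')=(u_l-u_l')\int_0^1\varphi'\big(s+u_l'+\theta(u_l-u_l')\big)\,d\theta,$$

where $\varphi'(s)=2\cdot1\{s>1/2\}-2\cdot1\{s>0\}$. Thus (11) yields $Q\le Cr^{1/2}$.

Now average over the $j_l$. The Sudakov–Fernique inequality and (10) give $E\,\mathsf w(Y)\le(n_0n)^{1/2}\Delta$. The function $s\mapsto[s]^2$ is $(2/\Delta)$-Lipschitz. By (10), symmetrization and contraction,

$$E\max_w\sum_l[w^Tb_{j_l}]^2\le n_0+\frac4\Delta E\Big\|\sum_l\sigma_lb_{j_l}\Big\|\le n_0+4(n_0n)^{1/2}\le7n_0.$$

Hence $E\operatorname{diam}(Y)\le Cn_0^{1/2}$. Since $r\le2n_0\Delta^2$, (9) gives $E\,\mathsf w(\mathcal H(Y))\le Cn_0\Delta$. The set $\mathcal H(Y)$ contains all the loss vectors in the lemma, and a Rademacher average is at most $(\pi/2)^{1/2}$ times the Gaussian one. □

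**Proof of Theorem 3.** Take $\gamma=1$. Use Theorem 1 with $k=\#\{j:\nu_j>\varepsilon\}$ and $t=\varepsilon$. Taking $s=8\varepsilon$ in the definition of $\kappa$ and using Markov's inequality, we get

$$\frac kN+E\kappa(D_*)\le8\varepsilon+\frac{k_2(\varepsilon)}N.$$

The map $M\mapsto\sum_j\min\{1,\mu_j(M)\}$ is concave on symmetric matrices. Jensen's inequality for $M=N^{-1}\sum_is_is_i^T$ gives $E\Delta(K_*)^2\le k_1(\varepsilon)/n$. Let $\psi$ be the expression in braces in the theorem. By the choice of $(\hat K,\hat D)$,

$$\frac kN+E\{\kappa(D_*)+\kappa(\hat D)+\Delta(\hat K)\}\le C\psi. \tag{12}$$

Fix $\beta$ with $\|\beta\|\le1$. Take $T$ and $F$ from Theorem 2(ii), and put $w=T^TH_k^T\beta$, so that $\|w\|\le1$. We discard four sets of indices.

1. The indices for which (3) fails. There are at most $k$.

2. The other indices with $F_{ii}^{1/2}|\beta^TH_kr_i|>1/4$. Since $\sum_i(\beta^TH_kr_i)^2\le1$, their number is at most $\#\{i:F_{ii}>Ns\}+16Ns$ for every $s\ge0$. It is therefore at most $16N\kappa(F)\le32N\{\kappa(D_*)+\kappa(\hat D)\}$.

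3. The indices at which $w^Tb_i$ is clipped. By (10), their number is at most $N\min\{1,\Delta(\hat K)^2\}\le N\Delta(\hat K)$.

4. The indices with $|\beta^T\eta_i|>1/4$. Their expected number is at most $16N\varepsilon$.

For every remaining index, $|f_w(i)-\beta^Tx_i|\le1/2$. Thus $y_i\beta^Tx_i\ge1$ implies $\varphi(y_if_w(i))=0$. By (12),

$$E\min_{\|w\|\le1}\frac1N\sum_i\varphi(y_if_w(i))\le P(y\beta^Tx<1)+C\psi.$$

The misclassification loss is at most $\varphi$. Lemmas 2 and 3 and (12) now give $P(\hat y\ne y_N)\le P(y\beta^Tx<1)+C\psi$. Take the infimum over $\beta$. □

**Proof of Theorem 5.** Use Theorem 1 with $k=n$ and $t=\rho\ge\lambda_{n+1}$. Then $E\Xi_{ii}\le1$, so $J_*=J(K_*,D_*)$ satisfies $EJ_*\le9\rho$. Take $T$ and $F$ from Theorem 2(i). Since $J(\hat K,\hat D)\le J_*$ and $n<N$,

$$\frac{\operatorname{tr}F}{N^2}\le2J_*,\qquad \frac{\operatorname{tr}\hat K}{n_0N}\le2J_*.$$

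Fix $g$ and $W$. The matrix $W'=WH_kT$ has $\|W'\|_F\le B$, and $\sum_i\|WH_kr_i\|^2\le B^2$. By (3) and the Cauchy–Schwarz inequality,

$$\frac1N\sum_i|g(Wx_i)-g(W'\hat x_i)|\le\frac1N\sum_i\|W\eta_i\|+\frac{B(\operatorname{tr}F)^{1/2}}N.$$

Since $E\|W\eta_i\|^2\le B^2\lambda_{n+1}$, the right side has expectation at most $(1+\sqrt{18})B\rho^{1/2}$.

By contraction and (6), the last term in Lemma 2 is at most $4\Gamma B\{\operatorname{tr}\hat K/(n_0N)\}^{1/2}$. Its expectation is at most $4\sqrt{18}\,\Gamma B\rho^{1/2}$. Finally, $1+5\sqrt{18}<23$. □

We turn to the lower bounds. In the next two lemmas, $1\ge q_1\ge\dots\ge q_p\ge0$. For an integer $M\ge1$, put $\mu=q_{4M}$ and $A=\operatorname{diag}(\min(q_j,\mu))$. For $M=0$, put $A=0$. Let $\zeta_0,\dots,\zeta_M$ be independent $N_p(0,I)$ vectors, and let $Z=[\zeta_1,\dots,\zeta_M]$.

**Lemma 4.** *Let $M\ge1$, $\theta\in\{1,2\}$ and $\sum_jq_j^\theta\ge144M$. Then $E\operatorname{tr}(Z^TA^\theta Z)^{-1}\le1/70$.*

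*Proof.* We have $p\ge144M$, $\mu>0$ and $\operatorname{tr}A^\theta\ge\max(140M,\,4M\mu^\theta)$. The first diagonal entry of the inverse is $\|\Pi A^{\theta/2}\zeta_1\|^{-2}$, where $\Pi$ projects onto the orthogonal complement of $A^{\theta/2}\zeta_2,\dots,A^{\theta/2}\zeta_M$.

Given $\Pi$, the squared norm is a sum of independent $\chi_1^2$ variables with weights $b_j\in[0,\mu^\theta]$. Their total is $b\ge\operatorname{tr}A^\theta-(M-1)\mu^\theta$. By concavity of the logarithm, the reciprocal has mean

$$\int_0^\infty\prod_j(1+2sb_j)^{-1/2}ds\le\int_0^\infty(1+2s\mu^\theta)^{-b/(2\mu^\theta)}ds=\frac1{b-2\mu^\theta}\le\frac2{\operatorname{tr}A^\theta}.$$

Sum over the $M$ diagonal entries. □

**Lemma 5.** *Let $M\ge0$ and $\sum_jq_j^2\ge144M$. Let $z_0,\dots,z_M$ be random signs, and let $O$ be a Haar orthogonal matrix of order $p+1$, all independent of each other and of the $\zeta_i$. Put*

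$$v_i=O\begin{pmatrix}z_i\\A^{1/2}\zeta_i\end{pmatrix}. \tag{13}$$

*Any guess of $z_0$ based on $v_0,\dots,v_M$ and $z=(z_1,\dots,z_M)^T$ is wrong with probability at least $1/4$.*

*Proof.* If $M=0$, then $v_0$ is independent of $z_0$. Let $M\ge1$. Given all the $z_i$ and $\zeta_i$, the law of $(v_0,\dots,v_M)$ depends only on its Gram matrix. That matrix is a function of $z$, $Z$ and

$$U(z_0,\zeta_0)=\big(z_0z+Z^TA\zeta_0,\ \zeta_0^TA\zeta_0\big).$$

So it suffices to show that, given $z$ and $Z$, the total variation distance between $U(1,\zeta_0)$ and $U(-1,\zeta_0)$ has mean at most $1/2$.

Put $u=2AZ(Z^TA^2Z)^{-1}z$. Then $Z^TAu=2z$, and $E\|u\|^2\le4/70<1/16$ by Lemma 4. Replacing $\zeta_0$ by $\zeta_0+u$ changes its law by at most $\|u\|/2$ in total variation. Moreover,

$$U(-1,\zeta_0+u)=U(1,\zeta_0)+(0,\omega),\qquad \omega=2u^TA\zeta_0+u^TAu.$$

It remains to hide the shift $\omega$. Choose a plane $\mathcal E$ in the span of the first $4M$ coordinate vectors that is orthogonal to the columns of $Z$. On $\mathcal E$ we have $A=\mu I$, so both $Z^TA$ and $u^TA$ vanish on $\mathcal E$.

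Condition on the component of $\zeta_0$ orthogonal to $\mathcal E$. This fixes $\omega$ and the first entry of $U(1,\zeta_0)$. The second entry is a constant plus $\mu\chi_2^2$, and $\mu\chi_2^2$ is exponential with mean $2\mu$. Shifting it by $\omega$ costs at most $|\omega|/(2\mu)$ in total variation. Given $z$ and $Z$, the mean of $|\omega|$ is at most $2\mu\|u\|+\mu\|u\|^2$.

The whole distance is thus at most $\frac32\|u\|+\frac12\|u\|^2$, whose mean is less than $1/2$. □

**Proof of Theorem 4.** The upper bound follows from Theorem 3, since $k_1$ and $k_2$ are nondecreasing in each eigenvalue. For the lower bound, take $\gamma=1$.

*Suppose that $n\varepsilon^2<k_1(\varepsilon)$.* Let $\mathcal J=\{j\ge2:\nu_j>\varepsilon\}$, $b_j=\min(1,\nu_j)$ and $b=\sum_{j\in\mathcal J}b_j$. Then $b\ge k_1(\varepsilon)/2$, because $b_2=1$. For $j\in\mathcal J$, put

$$p_j=\frac{b_j^2}{2b},\qquad\theta_j=\frac\varepsilon{4b_j}\le\frac14.$$

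Given signs $\omega_j$, define a law as follows. With probability $p_j$, let $x=(2b/b_j)^{1/2}e_j$, and let $y=\omega_j$ with conditional probability $(1+\theta_j)/2$. With the remaining probability, let $x=\sqrt2e_1$ and $y=1$. This law is in $\mathcal P(\lambda)$.

The unit vector $\beta=2^{-1/2}e_1+\sum_{j\in\mathcal J}\omega_j\{b_j/(2b)\}^{1/2}e_j$ gives the Bayes rule, and $|\beta^Tx|=1$. Hence $e_\gamma$ is at most the Bayes error.

Changing one $\omega_j$ changes the law of the data by a Kullback–Leibler divergence of at most $3np_j\theta_j^2\le3/16$. By Pinsker's inequality, under independent uniform signs, any rule disagrees with $\omega_j$ at the $j$-th point with probability at least $1/4$. Therefore

$$R_\gamma\ge\frac14\sum_jp_j\theta_j=\frac{\varepsilon}{32}.$$

*Suppose that $N\varepsilon<k_2(\varepsilon)$.* Let $\pi_0=\varepsilon/576$, $M=\lfloor2N\pi_0\rfloor$, $p=d-2$ and $q_j=\min(1,\nu_{j+2}/\varepsilon)$. If $M\ge1$, then $k_2(\varepsilon)>288M$. Hence $\sum_jq_j^2=k_2(\varepsilon)-2\ge144M$, and this also holds when $M=0$.

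Given $O$, define a law as follows. With probability $1-\pi_0$, let $x=\sqrt2e_1$ and $y=1$. With probability $\pi_0$, draw $(v_i,z_i)$ as in (13), and let $x=\sqrt2(0,v_i^T)^T$ and $y=z_i$.

The eigenvalues of this law are $2(1-\pi_0)\le\nu_1$, $2\pi_0\le\nu_2$ and $2\pi_0A_{jj}\le\nu_{j+2}$. So it is in $\mathcal P(\lambda)$. The unit vector $\beta=2^{-1/2}(1,(Oe_1)^T)^T$ has $y\beta^Tx=1$, so $e_\gamma=0$.

With probability at least $\pi_0/2$, the new observation is of the second type and at most $M$ of the others are. Revealing their labels, or supplying more such observations, can only help. Lemma 5 then gives $R_\gamma\ge\pi_0/8$. □

**Proof of Corollary 1.** Comparing the sums term by term gives

$$\max\{k_1(\varepsilon),\,\varepsilon k_2(\varepsilon)\}\le\varepsilon^2n(\varepsilon)\le k_1(\varepsilon)+\varepsilon k_2(\varepsilon).$$

So $n\ge n(\varepsilon)$ implies (4), and (4) implies $n(\varepsilon)\le n+N\le3n$. □

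**Proof of Theorem 6.** The prediction $0$ has excess risk at most $B\lambda_1^{1/2}$, and $\rho$ is nondecreasing in each eigenvalue. With Theorem 5, this gives the upper bound.

For the lower bound, we use laws with $y=\beta^Tx$ and $\|\beta\|=B$. Put $S=\sum_{j\le n}\lambda_j$ and $\tau=\rho-S/n$.

First, for $j\le\min(n,d)$, let $x=(2n\lambda_j)^{1/2}e_j$ with probability $1/(2n)$, and let $x=0$ otherwise. Let $\beta_j=\pm B(\lambda_j/S)^{1/2}$ for these $j$, with independent uniform signs. The $j$-th point receives no label with probability $\{1-1/(2n)\}^n\ge1/2$. So the risk is at least

$$\sum_{j\le n}\frac1{4n}B\lambda_j\Big(\frac{2n}S\Big)^{1/2}=B\Big(\frac S{8n}\Big)^{1/2}. \tag{14}$$

Next, let $t=\min(\lambda_1,\tau/12)$, so that $\min(\lambda_1,\rho)\le S/n+12t$. If $t\le\lambda_{n+1}$, then $t\le S/n$ and (14) suffices.

Otherwise, $q_j=\min(1,\lambda_{j+1}/t)$ satisfies $\sum_jq_j^2\ge N\tau^2/t^2\ge144N$. Use (13) with $p=d-1$ and $M=N-1$. Take $x=t^{1/2}v_i$ and $\beta=BOe_1$, so that $y=Bt^{1/2}z_i$. For each $O$, this law is in $\mathcal P(\lambda)$. By Lemma 5, the risk is at least $Bt^{1/2}/4$. Together with (14), this proves the lower bound when $\mathcal F$ contains the linear functions.

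In both constructions, $|\beta^Tx|$ is a known function of $x$. Since $(\beta^Tx)_+=(\beta^Tx+|\beta^Tx|)/2$, the same bounds hold for $y=(\beta^Tx)_+$, with a factor $1/2$. □

**Proof of Theorem 7.** Use the last construction with the present $t$, and put $h=Oe_1$. Averaging over the Gaussian part of $x_N$, Jensen's inequality gives

$$E|\tilde\beta^Tx_N-y_N|\ge t^{1/2}\big(B-E|\tilde\beta^Th|\big).$$

Let $\Pi$ project onto the span of $O^Tv_1,\dots,O^Tv_M$. Then

$$\|\Pi e_1\|^2=z^T(zz^T+Z^TAZ)^{-1}z\le z^T(Z^TAZ)^{-1}z,$$

which has mean at most $1/70$ by Lemma 4 with $\theta=1$.

Given $z$, $Z$ and $v_1,\dots,v_M$, the vector $O(I-\Pi)e_1$ has length at most 1 and a uniform direction in the orthogonal complement of these $v_i$. That space has dimension at least 143. Hence

$$E|\tilde\beta^Th|\le B\big(70^{-1/2}+143^{-1/2}\big)<B/2.$$

The asserted bound thus holds on average over $O$, and so for some $O$. □

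**Proof of Corollary 2.** (i) For large $d$, we have $\lambda_2\ge2\gamma^2$. Let $c_+$ be an upper bound for the $c_j$. If $\varepsilon\le c_+d^{-\alpha}$, then $k_2(\varepsilon)\asymp d$ and (4) fails. For larger $\varepsilon\le1$,

$$2\le k_1(\varepsilon)\le m,\qquad k_2(\varepsilon)\asymp1+d^{1-2\alpha}/\varepsilon^2.$$

Put $\varepsilon_0=n^{-1/2}+(d^{1-2\alpha}/N)^{1/3}$, and note that $\varepsilon_0\ge d^{-2\alpha/3}$. Then (4) holds above a constant multiple of $\varepsilon_0$ and fails below another. Apply Theorem 4 and the trivial bound $R_\gamma\le1$.

(ii) We have $\rho\asymp\lambda_1/n+(d/N)^{1/2}$. Apply Theorem 6. □
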